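\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Mean Cycle Time of the M/D/2/K Queue\\
and of Related Max-Plus Systems of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study max-plus linear systems in which an exponential source feeds $m$ identical servers with constant service time, and either the buffer or the waiting time is limited. These are the queues M/D/$m$/$K$ and M/D/$m$+D, and finding their mean cycle time amounts to finding their loss probability.

For two servers, we give an exact solution at every load, buffer size and limit on waiting. It consists of finite sums and one definite integral of an explicit function. As a special case, we obtain the mean cycle time for a family of matrices of arbitrary order with one random entry, whose second-order member was solved by Krivulin. The finite two-server queue with state-dependent arrival and abandonment rates is also solved by quadratures. Finally, for every fixed number of servers and every noncritical load, we find the asymptotics of the mean cycle time for large capacity, including the constant factor in the exponentially small term.
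\end{abstract}

\section{Introduction}

Production lines and communication links often combine operations of random duration with operations of fixed duration. Many such systems obey equations that are linear in the max-plus semiring. Their main performance measure is the mean cycle time, that is, the growth rate of the state vector. Exact values of this rate are scarce, and most of them concern matrices of order two \cite{Olsder,Resing,JeanMarie,Krivulin,KrivulinVasilyev}.

One of the second-order results of Krivulin \cite{Krivulin} differs from the others in that it contains an arctangent. Our starting point is the observation that this result is, in another language, the loss formula for the queue with Poisson input, two servers with constant service time, and one waiting place. Queues with several constant-time servers are among the oldest models of the theory. The case of no waiting room is covered by Erlang's loss formula, and that of an unlimited room was solved by Crommelin in 1932 \cite{Crommelin}. For a general finite room, one has relied on approximations and numerical methods \cite{MiyazawaTijms,Tijms,Lindemann}. To our knowledge, no closed formula has been available even for two servers.

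In this paper we solve the two-server problem. Theorem~\ref{T-two} gives the mean cycle time and the loss probability for any buffer size and any constant limit on waiting. For the M/D/2/$K$ queue it gives the whole distribution of the number of jobs. Theorem~\ref{T-state} allows the arrival and abandonment rates to depend on the number of jobs, and so covers the machine interference problem with two repairmen and constant repair time. For three or more servers we do not obtain an exact formula at finite capacity. We do obtain, in Theorem~\ref{T-many}, the sharp asymptotics for large capacity, both below and above the critical load.

Section~2 describes the model and earlier work, and Sections~3 and~4 state the results. The proofs are in the Appendix.

\section{Preliminary Observations}

\subsection{Motivating Examples}

\subsubsection{Manufacturing}

A machine makes parts one at a time and passes them to $m$ ovens, where each part is treated for a fixed time $c>0$. There are $N$ places in front of the ovens, and the machine starts a new part only when fewer than $K=m+N$ parts are downstream. The machining times $\alpha_{k}$ are independent and exponentially distributed with parameter $\mu$. We want the mean time between finished parts.

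\subsubsection{Telecommunications}

Packets of equal length arrive in a Poisson stream of rate $\mu$ at a link with $m$ channels. They are sent in order of arrival, and a transmission takes time $c$. In one version, a packet is dropped if all $N$ buffer places are taken. This is the M/D/$m$/$K$ queue, which has the same dynamics as the previous example because the exponential distribution has no memory. In another version, a packet is dropped if it would have to wait longer than $w$. This is the M/D/$m$+D queue.

\subsection{Problem Representation}

Fix an integer $N\geq0$ and a real number $w\geq0$, and put $K=m+N$. Let $x(k)$ and $y(k)$ be the entry and departure epochs of the $k$th admitted job, with $x(k)=y(k)=0$ for $k\leq0$. We consider the max-plus linear equations
\begin{align}
\begin{split}
x(k)&=\max(x(k-1),\,y(k-K)-w)+\alpha_{k},\\
y(k)&=\max(x(k),\,y(k-m))+c.
\end{split}
\label{E-system}
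\end{align}
The choice $w=0$ gives the finite buffer, and $N=0$ gives the limited waiting time. In general, a Poisson arrival is admitted if fewer than $K$ of the jobs it finds will still be present after time $w$.

The mean cycle time $\lambda$ and the fraction $q$ of lost arrivals are related by
\begin{equation}
\lambda=\lim_{k\to\infty}\frac{x(k)}{k}=\frac{1}{\mu(1-q)}.
\label{E-lambda}
\end{equation}
We denote by $\pi_{n}$ the stationary probability that $n$ jobs are present, and put
$$
\rho=\mu c,\qquad\theta=\mu w.
$$

When $m=2$, $w=0$ and $N\geq1$, the system has a transition matrix with only one random entry. Indeed, $u(k)=\max(x(k),y(k+1-K))$ and $v(k)=y(k-1)-c$ satisfy, after the first few steps,
\begin{align*}
u(k)&=\max(u(k-1)+\alpha_{k},\,v(k-N)+c),\\
v(k)&=\max(u(k-1),\,v(k-2)+c).
\end{align*}
For $N\geq2$, the vector $\bm{z}(k)=(u(k),v(k),\ldots,v(k-N+1))^{T}$ therefore obeys the max-plus equation $\bm{z}(k)=A(k)\bm{z}(k-1)$, where $A(k)$ has order $N+1$ and entries
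\begin{equation}
a_{11}=\alpha_{k},\qquad a_{1,N+1}=a_{23}=c,\qquad a_{i+1,i}=0\quad(1\leq i\leq N).
\label{E-matrix}
\end{equation}
All its other entries equal $\varepsilon=-\infty$. For $N=1$, the recursion reduces to $u(k)=\max(u(k-1)+\alpha_{k},u(k-2)+c)$, which corresponds to the matrix in \eqref{E-arctan} below.

\subsection{Previous Results}

Second-order matrices with independent random entries are treated in \cite{Olsder,Resing,JeanMarie}, and those with some constant entries in \cite{Krivulin,KrivulinVasilyev}. The result closest to ours is the formula of \cite{Krivulin},
\begin{equation}
A(k)=\begin{pmatrix}\alpha_{k}&c\\0&0\end{pmatrix},
\qquad
\lambda=\frac{c}{2}+\frac{e^{-\rho}}{\mu}
+\frac{3\arctan\sqrt{4e^{\rho}-1}-\pi}{\mu\sqrt{4e^{\rho}-1}}.
\label{E-arctan}
\end{equation}
It is derived there from a scalar recursion, which is valid for any distribution of $\alpha_{k}$ but is special to $N=1$. That derivation pairs the arguments $t$ and $c-t$, and we use the same pairing in Lemma~\ref{L-h}.

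In queueing theory, the M/D/1/$K$ queue has a closed-form solution \cite{Brun}. For two servers and an unlimited buffer, Knessl et al.\ \cite{Knessl} reduce the problem to an integral equation and solve it for several service distributions, including the constant one. Lindemann and Shedler \cite{Lindemann} give a numerical method for finite systems with concurrent deterministic operations. Approximations are developed in \cite{MiyazawaTijms,Tijms} for multiserver queues with a finite buffer, and in \cite{Boots} for limited waiting. With phase-type service, limited waiting can be treated by matrix methods \cite{He}. With exponential service, the large-buffer asymptotics is known for any number of servers \cite{Abramov}.

Our proofs use several standard tools. These are the workload vector of Kiefer and Wolfowitz \cite{Kiefer}, level crossing \cite{Brill}, rate conservation \cite{Miyazawa}, and the alternating sums and characteristic roots of the classical theory of constant service times \cite{Crommelin}.

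\section{Results for Systems With Two Servers}

\subsection{The General Solution}

For $k=0,1,\ldots$ we introduce the functions
$$
f_{k}(t)=
\begin{cases}
t^{k}e^{t}/k!,&\text{if $t\geq0$},\\
0,&\text{if $t<0$},
\end{cases}
\qquad
g_{k}(t)=\int_{-\infty}^{t}f_{k}(u)\dd u.
$$
Put $\theta_{k}=\theta+(N-k)\rho/2$. In the sums below, $k$ runs over the nonnegative integers of the stated parity, and only finitely many terms are nonzero. Define
\begin{align*}
\tau(s)&=1+2\sum_{N-k\text{ even}}g_{k}(\theta_{k})
+\sum_{N-k\text{ odd}}\bigl(g_{k}(\theta_{k}+s)+g_{k}(\theta_{k}-s)\bigr),
\\
J&=\int_{-\rho/2}^{\rho/2}\frac{\tau(\rho/2)}{\tau(s)}\dd s,
\\
Z&=(1+J)\sum_{N-k\text{ even}}(-1)^{k}f_{k}(\theta_{k})
+\sum_{N-k\text{ odd}}(-1)^{k}f_{k}(\theta_{k}+\rho/2).
\end{align*}

\begin{theorem}\label{T-two}
Let $m=2$. For all $\mu,c>0$, $N\geq0$ and $w\geq0$, the mean cycle time of system \eqref{E-system} is
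$$
\lambda=\frac{c}{2}+\frac{2+J}{2\mu Z}.
$$
Furthermore,
$$
\pi_{0}=\frac{2}{2+J+\rho Z},\qquad\pi_{1}=J\pi_{0},\qquad q=1-Z\pi_{0}.
$$
If $w=0$, then $\pi_{0}+\cdots+\pi_{n+1}=Z_{n}\pi_{0}$ for $0\leq n\leq N$. Here $Z_{n}$ is obtained from $Z$ by writing $n$ for $N$ in $\theta_{k}$ and in the parity conditions, with $J$ unchanged.
\end{theorem}

The proof is given in Appendix~\ref{A-two}.

\subsection{Matrices With One Random Entry}

With $w=0$, the theorem evaluates $\lambda$ for the matrices \eqref{E-matrix} of every order. We write out the first cases.

For $N=0$, we have $\tau=1$, $J=\rho$ and $Z=1+\rho$, which is Erlang's loss formula. For $N=1$, we have $\tau(s)=2e^{\rho/2}\cosh s-1$ and $Z=e^{\rho}$, and integration gives \eqref{E-arctan}. For $N=2$, the result is
$$
A(k)=\begin{pmatrix}
\alpha_{k}&\varepsilon&c\\
0&\varepsilon&c\\
\varepsilon&0&\varepsilon
\end{pmatrix},
\qquad
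\lambda=\frac{c}{2}+\frac{(2+J)e^{-\rho}}{2\mu(1+J-\rho)},
$$
where
$$
J=\int_{0}^{\rho}\frac{(1+\rho)e^{\rho}\dd t}{1+2e^{\rho}+(t-1)e^{t}+(\rho-t-1)e^{\rho-t}}.
$$
At $\mu=c=1$, the three cases give $\lambda=1.25$, $\lambda\approx1.0736$ and $\lambda\approx1.0218$.

\subsection{Systems With State-Dependent Rates}

Consider two servers with service time $c$ and $N$ waiting places. Suppose that jobs arrive at rate $\mu_{n}$ when $n<N+2$ jobs are present, where $\mu_{0},\mu_{1}>0$. Suppose also that waiting jobs abandon the system at total rate $\gamma_{j}$ when $j\geq1$ jobs wait. Machine interference corresponds to $\mu_{n}=(N+2-n)\mu$ and $\gamma_{j}=0$.

Let $Q$ be the generator of the birth and death process on $\{0,\ldots,N\}$ with birth rates $\mu_{j+2}$ and death rates $\gamma_{j}$, and put $M(t)=e^{Qt}$. Let $B$ be the matrix with ones at the positions $(j,j-1)$ and zeros elsewhere, and let $\bm{e}=(1,0,\ldots,0)^{T}$. In ordinary matrix algebra, define
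$$
\bm{n}(t)=\bm{e}^{T}\bigl(\mathrm{Id}-M(t)BM(c-t)B\bigr)^{-1},
\qquad
p(t)=\bm{n}(t)M(t)\bm{e},
$$
and
\begin{equation}
h(t)=\mu_{0}\pi_{0}\exp\left(\mu_{1}\int_{0}^{t}\bigl(p(u)-p(c-u)\bigr)\dd u\right).
\label{E-h}
\end{equation}

\begin{theorem}\label{T-state}
The stationary distribution of this system is given by $\pi_{1}=\int_{0}^{c}h(t)\dd t$ and
$$
(\pi_{2},\ldots,\pi_{N+2})
=\mu_{1}\int_{0}^{c}h(t)\bm{n}(t)
\left(\int_{0}^{t}M(u)\dd u+M(t)B\int_{0}^{c-t}M(u)\dd u\right)\dd t,
$$
with $\pi_{0}$ fixed by normalization. The mean time between service completions is $c/(2-2\pi_{0}-\pi_{1})$.
\end{theorem}

The proof is given in Appendix~\ref{A-state}.

\section{Results for an Arbitrary Number of Servers}

Let $m\geq2$ and $\rho\neq m$. The equation
\begin{equation}
z^{m}=e^{\rho(z-1)}
\label{E-roots}
\end{equation}
has exactly one positive root $\zeta\neq1$. It satisfies $\zeta>1$ if $\rho<m$, and $\zeta<1$ if $\rho>m$. There are exactly $m-1$ roots $z_{1},\ldots,z_{m-1}$ of modulus less than $\min(1,\zeta)$.

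For $b=(b_{1},\ldots,b_{m})$, let $\Delta(z;b)$ be the determinant of order $m$ with rows
$$
\bigl(u^{-1}e^{(u-1)b_{1}},\ldots,u^{-m}e^{(u-1)b_{m}}\bigr),
\qquad u=z,z_{1},\ldots,z_{m-1}.
$$
Put $r(b)=\Delta(\zeta;b)/\Delta(1;b)$ and
$$
C=\frac{m\zeta(m-\rho)}{\rho(\zeta-1)(m-\rho\zeta)}
\int r(t_{1},\ldots,t_{m})\,
\frac{\partial^{m}\,[r(\rho-t_{m},\ldots,\rho-t_{1})]}{\partial t_{1}\cdots\partial t_{m}}
\dd t_{1}\cdots\mathrm{d}t_{m},
$$
where the integral is taken over $0<t_{1}<\cdots<t_{m}<\rho$.

\begin{theorem}\label{T-many}
Fix $m\geq2$ and $\mu,c>0$ with $\rho\neq m$. Then $0<C<\infty$, and the mean cycle time of system \eqref{E-system} satisfies
$$
\frac{\lambda-1/\mu}{\lambda-c/m}\sim C\zeta^{-L}
\qquad\text{as}\quad L=N+mw/c\to\infty.
$$
In particular,
\begin{align*}
q&\sim(1-\rho/m)\,C\zeta^{-L},&&\text{if $\rho<m$},\\
\lambda-c/m&\sim(c/m-1/\mu)\,C^{-1}\zeta^{L},&&\text{if $\rho>m$}.
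\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{A-many}. As an illustration, for $m=2$ and $\rho=1$, numerical evaluation gives $\zeta\approx3.513$ and $C\approx0.545$.

\appendix
\section{Solution Procedures}

Except in Appendix~\ref{A-state}, we take $1/\mu$ as the unit of time. Arrivals then have rate one, the service time is $\rho$, and $w$ becomes $\theta$.

\subsection{The State Process}

Let $\mathcal{S}$ be the set of nondecreasing sequences $d=(d_{i})_{i\in\mathbb{Z}}$ with $d_{i+m}=d_{i}+\rho$. We identify $d$ with $(d_{1},\ldots,d_{m})\in\mathbb{R}^{m}$, compare sequences termwise, and write
$$
(\sigma d)_{i}=d_{i+1},\qquad(d+t)_{i}=d_{i}+t.
$$
The \emph{line} through $d$ is $\{d+t:t\in\mathbb{R}\}$, and $\partial$ denotes the derivative along it. An equation for $\partial G$ on a part of a line means that $G$ is absolutely continuous there and that the equation holds almost everywhere. We shall use that, for $k\geq1$, the function $f_{k}$ is continuous and $f_{k}'=f_{k}+f_{k-1}$.

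The state $D\in\mathcal{S}$ is defined as follows. For $1\leq i\leq m$, the term $D_{m+1-i}$ is the time until the $i$th most recently admitted job departs, or zero if it has already left. By \eqref{E-system}, this time equals $\max(0,D_{m+1-i})$ for $i>m$ as well. The state therefore evolves by three rules.
\begin{itemize}
\item Between arrivals, the positive terms among $D_{1},\ldots,D_{m}$ decrease at unit rate.
\item An arrival is admitted if and only if $D_{1-N}\leq\theta$.
\item An admission replaces $D$ by $\sigma D$.
\end{itemize}
Thus $D_{1}\geq0$ and $D_{-N}\leq\theta$ at all times. The system empties after a bounded time without arrivals, so the process is regenerative with finite mean cycle length. From now on $D$ is stationary. Since Poisson arrivals see time averages, $q=\mathsf{P}\{D_{1-N}>\theta\}$, and \eqref{E-lambda} holds with probability one. By Little's law, the mean number of idle servers is
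$$
I=m-\rho(1-q)>0.
$$

\begin{lemma}\label{L-delay}
Let $G$ be defined on a union of lines that is invariant under $\sigma^{\pm1}$. Suppose that $G(d)=0$ when $d_{1}<0$, and that
\begin{equation}
\partial G(d)=G(d)-G(\sigma^{-1}d)
\qquad\text{when $d_{1}\geq0$ and $d_{1-N}\leq\theta$}.
\label{E-delay}
\end{equation}
Then, whenever $d_{1-N}\leq\theta$,
\begin{equation}
G(d)=\sum_{k\geq0}(-1)^{k}f_{k}(d_{1-k})\,G(\sigma^{-k}d-d_{1-k}).
\label{E-sum}
\end{equation}
\end{lemma}

\begin{proof}
The last factor in each term is constant along lines, so differentiation shows that the right-hand side satisfies \eqref{E-delay}. It vanishes for $d_{1}<0$ and equals $G(d)$ for $d_{1}=0$. These conditions determine a unique function, by induction on the number of nonnegative terms among $d_{1},d_{0},d_{-1},\ldots$ Indeed, on the segment from $d-d_{1}$ to $d$, the last term of \eqref{E-delay} is known by induction, and we are left with a linear initial value problem.
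\end{proof}

\begin{lemma}\label{L-F}
The function $F(d)=\mathsf{P}\{D\leq d\}$ satisfies \eqref{E-sum} whenever $d_{1-N}\leq\theta$. Moreover, for every $d\in\mathcal{S}$,
\begin{equation}
\sum_{k=1}^{m}F(\sigma^{-k}d-d_{1-k})=I.
\label{E-idle}
\end{equation}
\end{lemma}

\begin{proof}
Consider $Y_{d}=\max_{1\leq i\leq m}(D_{i}-d_{i})\geq-d_{1}$. The maximum is attained at an index with $D_{i}=0$ if and only if $Y_{d}=-d_{1}$. Hence, between arrivals, $Y_{d}$ decreases at unit rate until it reaches $-d_{1}$, and then stays there. Its jumps are upward.

The density of $Y_{d}$ at a level $t>-d_{1}$ therefore equals the rate of upcrossings of $t$. If $d_{1-N}+t\leq\theta$, every arrival that finds $D\leq d+t$ is admitted, and this rate is $F(d+t)-F(\sigma^{-1}d+t)$. As $F(d+t)=\mathsf{P}\{Y_{d}\leq t\}$, Lemma~\ref{L-delay} applies to $F$.

Next, consider $Y_{d}+Y_{\sigma d}+\cdots+Y_{\sigma^{m-1}d}$. An admission increases this sum by $Y_{\sigma^{-1}d}-Y_{\sigma^{m-1}d}=\rho$. The term $Y_{\sigma^{j}d}$ decreases at mean rate $1-F(\sigma^{j}d-d_{j+1})$. Equating the mean rates of increase and decrease gives
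$$
\rho(1-q)=m-\sum_{j=0}^{m-1}F(\sigma^{j}d-d_{j+1}).
$$
The summands are $m$-periodic in $j$, so this is \eqref{E-idle}.
\end{proof}

\subsection{Two Servers With State-Dependent Rates}\label{A-state}

Let $m=2$. Call a maximal interval during which both servers work a \emph{joint period}. Suppose that, at its start, the job already in service has residual time $t$. The completions in the period then occur at times $t,c,c+t,2c,\ldots$ from its start. Let $p(t)$ be the probability that the period ends at an odd-numbered completion. In that case the remaining job has residual time $c-t$, and otherwise it has residual time $t$.

The next lemma applies both to the system of Theorem~\ref{T-state} and to system \eqref{E-system}, for which $\mu_{0}=\mu_{1}=\mu$. Both are regenerative for the reason given above.

\begin{lemma}\label{L-h}
With $p$ defined in this way, the stationary probability that exactly one job is present and has residual time in $\mathrm{d}t$ is $h(t)\dd t$, where $h$ is given by \eqref{E-h}.
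\end{lemma}

\begin{proof}
Let $\eta(\mathrm{d}u)$ be the rate of entries into the one-job state with residual time in $\mathrm{d}u$. The residual time decreases at unit rate, and an arrival ends the stay at rate $\mu_{1}$. Hence the density exists and equals
$$
h(t)=\int_{[t,c]}e^{-\mu_{1}(u-t)}\eta(\mathrm{d}u).
$$
Arrivals to the empty system give $\eta$ an atom of mass $\mu_{0}\pi_{0}$ at $c$. Joint periods start at rate $\mu_{1}h(t)\dd t$, so the rest of $\eta$ has density
$$
\mu_{1}h(t)(1-p(t))+\mu_{1}h(c-t)p(c-t).
$$
It follows that $h$ is absolutely continuous, $h(c)=\mu_{0}\pi_{0}$, and
$$
h'(t)=\mu_{1}\bigl(h(t)p(t)-h(c-t)p(c-t)\bigr)
$$
almost everywhere. The right-hand side changes sign when $t$ is replaced by $c-t$. Thus $h(t)-h(c-t)$ is constant, and it is zero at $t=c/2$. We conclude that $h(t)=h(c-t)$. The equation becomes $h'(t)=\mu_{1}(p(t)-p(c-t))h(t)$ with $h(0)=\mu_{0}\pi_{0}$, which gives \eqref{E-h}.
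\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-state}]
During a joint period, the number of waiting jobs starts at zero and has generator $Q$ between completions. A completion applies the matrix $B$, whose zero row represents the end of the period. From any state, the period ends within $N+1$ completions with positive probability, so the series $\sum_{j\geq0}(M(t)BM(c-t)B)^{j}$ converges.

The entries of $\bm{n}(t)$ are thus the mean numbers of odd-numbered intervals between completions that start with $0,\ldots,N$ waiting jobs. For the even-numbered intervals, the corresponding vector is $\bm{n}(t)M(t)B$. This proves that $p(t)=\bm{n}(t)M(t)\bm{e}$. It also shows that the factor following $h(t)$ in the theorem lists the mean times spent with $0,\ldots,N$ waiting jobs during one period. Integration against the starting rate $\mu_{1}h(t)\dd t$ gives $\pi_{2},\ldots,\pi_{N+2}$. The last assertion is Little's law for the servers.
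\end{proof}

\subsection{Two Servers With Constant Arrival Rate}\label{A-two}

\begin{proof}[Proof of Theorem~\ref{T-two}]
Fix $t\in(0,\rho)$ with $t\neq\rho/2$, and put $s=t-\rho/2$ and $\kappa=p(t)-p(\rho-t)$. The main step is to show that, for almost all $t$,
\begin{equation}
\kappa=-\tau'(s)/\tau(s).
\label{E-kappa}
\end{equation}

Consider the lines
$$
\ell_{+}=\{d:d_{2}-d_{1}=t\},\qquad\ell_{-}=\{d:d_{2}-d_{1}=\rho-t\},
$$
which are interchanged by $\sigma$. We run two joint periods, one from $\sigma(0,t)$ and one from $\sigma(0,\rho-t)$, and add their mean counts. Both periods stay on $\ell_{+}\cup\ell_{-}$ and end when $D_{1}=0$. The mean number of them that end on $\ell_{\pm}$ is $1\mp\kappa$.

For $d\in\ell_{\pm}$ with $d_{1}\geq0$, let $G(d)-1$ be the total mean time spent in the segment $\{d-u:0\leq u<d_{1}\}$. Put $G(d)=0$ for $d_{1}<0$. Suppose that $d_{1}>0$ and $d_{1-N}\leq\theta$. The segment is entered through its upper end $\partial G(d)$ times on average. It is entered by an admission or by the start of a period $G(\sigma^{-1}d)$ times. It is left by an admission $G(d)-1$ times, and through its lower end $1\mp\kappa$ times. Therefore
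$$
\partial G(d)=G(d)-G(\sigma^{-1}d)\mp\kappa,\qquad d\in\ell_{\pm}.
$$
We have $g_{k}'=g_{k}+g_{k-1}$ for $k\geq1$, and $g_{0}'=g_{0}+1$ on the positive axis. Hence the function $G(d)\pm\kappa\sum_{k}g_{k}(d_{1-k})$ satisfies \eqref{E-delay}, and it equals one when $d_{1}=0$. By Lemma~\ref{L-delay},
\begin{equation}
G(d)=\sum_{k\geq0}\bigl((-1)^{k}f_{k}(d_{1-k})\mp\kappa g_{k}(d_{1-k})\bigr),
\qquad d\in\ell_{\pm},\quad d_{1-N}\leq\theta.
\label{E-G}
\end{equation}

Let $d^{\pm}$ be the point of $\ell_{\pm}$ with $d^{\pm}_{1-N}=\theta$. No arrival is admitted above these points. The whole line $\ell_{+}$ is thus entered $G(d^{-})$ times and left $(G(d^{+})-1)+(1-\kappa)$ times on average, so that
\begin{equation}
G(d^{+})-G(d^{-})=\kappa.
\label{E-top}
\end{equation}
Now $d^{\pm}_{1-k}=\theta_{k}$ if $N-k$ is even, and $d^{\pm}_{1-k}=\theta_{k}\pm(-1)^{N}s$ if $N-k$ is odd. Substitution into \eqref{E-G} gives
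$$
G(d^{+})-G(d^{-})
=-\sum_{N-k\text{ odd}}\bigl(f_{k}(\theta_{k}+s)-f_{k}(\theta_{k}-s)\bigr)-\kappa(\tau(s)-1).
$$
The sum equals $\tau'(s)$. Comparison with \eqref{E-top} proves \eqref{E-kappa}.

Since $\tau$ is positive, even and locally Lipschitz, Lemma~\ref{L-h} yields
$$
h(t)=\pi_{0}\frac{\tau(\rho/2)}{\tau(t-\rho/2)},\qquad\pi_{1}=J\pi_{0}.
$$

To find $q$, take $d\in\mathcal{S}$ with $d_{1-N}=\theta$ and $d_{2-N}=\theta+\rho$. Then $D\leq d$ if and only if $D_{1-N}\leq\theta$, so $F(d)=1-q$. We apply \eqref{E-sum} to $F$. If $N-k$ is even, then $d_{1-k}=\theta_{k}$ and the last factor is $F(0,\rho)=\pi_{0}+\pi_{1}$. If $N-k$ is odd, then $d_{1-k}=\theta_{k}+\rho/2$ and the last factor is $F(0,0)=\pi_{0}$. Hence $1-q=Z\pi_{0}$.

The relation $2\pi_{0}+\pi_{1}=I=2-\rho(1-q)$ now gives $\pi_{0}$, and \eqref{E-lambda} gives $\lambda$. Finally, let $\theta=0$ and $0\leq n\leq N$. At most $n+1$ jobs are present if and only if $D_{1-n}\leq0$. The same use of \eqref{E-sum}, with $d_{1-n}=0$ and $d_{2-n}=\rho$, shows that this event has probability $Z_{n}\pi_{0}$.
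\end{proof}

\subsection{An Arbitrary Number of Servers}\label{A-many}

We prove Theorem~\ref{T-many}. The pairs $(N,\theta+\rho)$ and $(N+m,\theta)$ give the same admission rule and the same $L=N+m\theta/\rho$. We may thus assume that $0\leq\theta<\rho$ and $N\to\infty$. All estimates are uniform in $\theta$ and for arguments in a compact subset of $\mathcal{S}$. By \eqref{E-lambda}, the ratio in the theorem equals $mq/I$.

The plan is to find the distribution of $D$ at a level far from both the empty and the full states, and then to express $q$ as a mean value at that level.

\subsubsection{Roots and Determinants}

The function $\rho(x-1)-m\log x$ is strictly convex, tends to infinity at both ends of $(0,\infty)$, and has a simple zero at one. It therefore has exactly one more zero $\zeta$, and its minimum point $m/\rho$ lies strictly between $1$ and $\zeta$. For $x$ strictly between these zeros, Rouch\'e's theorem gives exactly $m$ roots of \eqref{E-roots} in $|z|<x$, and there are none on $|z|=x$. On the circles $|z|=1$ and $|z|=\zeta$, only the positive points are roots. All roots are simple, since a multiple root would equal $m/\rho$.

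Put $\mathcal{Z}=\{1,\zeta,z_{1},\ldots,z_{m-1}\}$, and choose $R>\max(1,\zeta)$ smaller than the modulus of every other root. For $b\in\mathcal{S}$ and an $m$-periodic sequence $v$, define
$$
S_{n}(v,b)=\sum_{k\geq0}(-1)^{k}v_{k-n}f_{k}(-b_{k-n}),
\qquad
\widehat{v}(z)=\sum_{i=1}^{m}v_{i}z^{-i}e^{(z-1)b_{i}}.
$$
When $z$ is a root, the summand in $\widehat{v}(z)$ is $m$-periodic in $i$. As $n\to\infty$, we have
\begin{equation}
S_{n}(v,b)=\sum_{z\in\mathcal{Z}}\frac{z^{-n}\widehat{v}(z)}{m-\rho z}
+O\bigl(R^{-n}\max_{i}|v_{i}|\bigr).
\label{E-expansion}
\end{equation}
To see this, choose $i$ in its class modulo $m$ so that $0<b_{i}\leq\rho$. The factor of $v_{i}$ in $S_{n}$ is the coefficient of $z^{n+i}$ in
$$
\sum_{l\geq1}z^{lm}e^{(b_{i}-l\rho)(z-1)}=\frac{z^{m}e^{b_{i}(z-1)}}{e^{\rho(z-1)}-z^{m}}.
$$
Moving the contour in Cauchy's formula to $|z|=R$ gives \eqref{E-expansion}.

\begin{lemma}\label{L-det}
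For every $b\in\mathcal{S}$, we have $\Delta(1;b)\neq0$.
\end{lemma}

\begin{proof}
Put $z_{0}=1$. Suppose that $\psi(k,t)=\sum_{a=0}^{m-1}c_{a}z_{a}^{-k}e^{(z_{a}-1)t}$ vanishes at $(i,b_{i})$ for $1\leq i\leq m$, and hence for all $i$. We show that all $c_{a}$ are zero.

Let $\Pi$ be a Poisson process of rate one, and let $t>b_{0}$. The process $\xi(u)=t-u-b_{-\Pi(u)}$ has no downward jumps, and $\xi(u)/u\to\rho/m-1$. Let $T$ be its first zero. For any root $z$, the process $z^{\Pi(u)}e^{(z-1)(t-u)}$ is a martingale of modulus $|z|^{m\xi(u)/\rho+O(1)}$. If $|z|\leq1$, it is bounded up to time $T$. Optional stopping gives
$$
\psi(0,t)=c_{0}\mathsf{P}\{T=\infty\}.
$$
If $\rho<m$, the right-hand side is zero. If $\rho>m$, the martingale with $z=\zeta<1$ gives $\mathsf{P}\{T<\infty\}\geq\mathrm{const}\cdot e^{(\zeta-1)t}$ with a positive constant. On the other hand,
$$
c_{0}\mathsf{P}\{T<\infty\}=c_{0}-\psi(0,t)=o(e^{(\zeta-1)t})\qquad(t\to\infty),
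$$
because $|z_{a}|<\zeta$ for $a\geq1$. Thus $c_{0}=0$. In both cases $\psi(0,t)=0$ for all $t>b_{0}$, and distinct exponentials are linearly independent.
\end{proof}

By the lemma, there is a unique $m$-periodic sequence $\omega=\omega(b)$ such that $\widehat{\omega}(1)=1$ and $\widehat{\omega}(z_{a})=0$ for $1\leq a<m$. It is real, smooth in $b$ and constant along lines, and $\omega_{i}(\sigma b)=\omega_{i+1}(b)$. Cramer's rule gives $r(b)=\widehat{\omega}(\zeta)$. Consequently,
\begin{equation}
r(\sigma b)=\zeta r(b),\qquad r(b+t)=e^{(\zeta-1)t}r(b).
\label{E-r}
\end{equation}

\subsubsection{The Distribution at an Intermediate Level}

For $d\in\mathcal{S}$, define $d^{*}\in\mathcal{S}$ by $d^{*}_{i}=-d_{1-i}$, so that $d^{*}=(\rho-d_{m},\ldots,\rho-d_{1})$. Put $b=d^{*}$ and $v_{i}=F(\sigma^{-i}d-d_{1-i})\geq0$. By Lemma~\ref{L-F}, we have $\widehat{v}(1)=I$ and
$$
F(\sigma^{n}d)=S_{n}(v,b),\qquad0\leq n\leq N-n_{0},
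$$
where $n_{0}$ depends only on the compact set that contains $d$.

We first show that the roots $z_{a}$ contribute little. Let $y_{n}$ be the sum of their terms in \eqref{E-expansion}, which is real, and put $\beta=\max(1,1/\zeta)$. Since $F\geq0$, we have $y_{n}\geq-O(I\beta^{N})$ for $0\leq n\leq N-n_{0}$.

There is a polynomial $\sum_{j=0}^{l}p_{j}z^{j}$ with all $p_{j}>0$ that vanishes at $z_{1},\ldots,z_{m-1}$. Indeed, no $z_{a}$ is positive, so $\operatorname{Re}z_{a}^{k}\leq0$ for some $k\geq1$, and then $(z^{k}-z_{a}^{k})(z^{k}-\bar{z}_{a}^{k})$ has nonnegative coefficients. It suffices to multiply the product of these polynomials by a long enough sum $1+z+z^{2}+\cdots$.

For this polynomial, $\sum_{j}p_{j}y_{N-n_{0}-j}=0$. Together with the lower bound, this gives $y_{N-n_{0}-j}=O(I\beta^{N})$ for $0\leq j\leq l$. Inverting a Vandermonde matrix, we obtain
$$
\widehat{v}(z_{a})=O(I\beta_{1}^{N}),\qquad\beta_{1}=\beta\max_{1\leq a<m}|z_{a}|<1.
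$$
By Lemma~\ref{L-det}, it follows that $v/I=\omega(b)+O(\beta_{1}^{N})$. In particular, $\omega\geq0$, and so $r>0$ on $\mathcal{S}$.

From now on let $n=\lfloor\sqrt{N}\rfloor$. Then \eqref{E-expansion} gives
\begin{equation}
\frac{\zeta^{n}}{I}F(\sigma^{n}d)=\frac{\zeta^{n}}{m-\rho}+H(d)+o(1),
\qquad H(d)=\frac{r(d^{*})}{m-\rho\zeta}.
\label{E-H}
\end{equation}

\begin{lemma}\label{L-nu}
Let $\nu_{N}$ be the distribution of $\sigma^{-n}D$ multiplied by $\zeta^{n}/I$. Then $\nu_{N}$ converges vaguely to a nonzero measure $\nu$ on $\mathcal{S}$ with density $\partial^{m}H/\partial d_{1}\cdots\partial d_{m}$.
\end{lemma}

\begin{proof}
Below each $x\in\mathbb{R}^{m}$ there is a greatest element of $\mathcal{S}$, and it depends continuously on $x$. The distribution function of $\nu_{N}$ at $x$ is given by \eqref{E-H} at this element. The constant term cancels in the mass of a box. Hence the masses of boxes converge to limits that are continuous in the corners, and $\nu_{N}$ converges vaguely to a measure $\nu$ with these masses. It has the stated density in the interior of $\mathcal{S}$.

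The bounded set $\{x\in\mathcal{S}:x\leq d+1,\ x\not\leq d\}$ has limiting mass $H(d+1)-H(d)\neq0$, so $\nu\neq0$. Since \eqref{E-H} also holds with $n+1$ in place of $n$, we have $\nu(\sigma A)=\zeta^{-1}\nu(A)$ for Borel sets $A$.

It remains to show that the boundary of $\mathcal{S}$ has no mass. Each boundary point satisfies $x_{i-1}<x_{i}=x_{i+1}$ for some $i$, and by the last identity we need only treat $i=1$.

If $b_{m-1}=b_{m}$, the derivative in $b_{m}$ of the last column of $\Delta(z;b)$ is the preceding column minus the last one. Thus $\partial\Delta/\partial b_{m}=-\Delta$ for both $z=1$ and $z=\zeta$, and $\partial r/\partial b_{m}=0$. This means that $\partial H/\partial d_{1}=0$ when $d_{1}=d_{2}$.

Take $d=(a,a,a+\rho-\delta,\ldots,a+\rho-\delta)$ with small $\delta>0$. The box $(a-\delta,a]^{2}\times(a-\delta,a+\rho-\delta]^{m-2}$ has $\nu$-mass at most
$$
H(d)-H(d_{1}-\delta,d_{2},\ldots,d_{m})=O(\delta^{2}).
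$$
Any bounded part of the set $\{x\in\mathcal{S}:x_{0}+\delta\leq x_{1}=x_{2}\}$ is covered by $O(1/\delta)$ such boxes. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsubsection{A Function That Counts Losses}

Put $\gamma=(m-\rho)/(\rho\zeta-m)$ and $\Psi(b)=1-(m-\rho)S_{0}(\omega(b),b)$. The definition shows that $\Psi(b)=1$ when $b_{0}>0$. Differentiation gives
\begin{equation}
\partial\Psi(b)=\Psi(\sigma b)-\Psi(b)\qquad\text{when $b_{0}\leq0$}.
\label{E-Psi}
\end{equation}
By \eqref{E-r}, the function $r$ satisfies the same equation everywhere. By \eqref{E-expansion}, we have $(\Psi-\gamma r)(\sigma^{-j}b)=O(R^{-j})$. Hence the series
$$
\varphi(b)=\frac{\gamma\zeta}{\zeta-1}\,r(b)+\sum_{j\geq0}(\Psi-\gamma r)(\sigma^{-j}b)
$$
converges locally uniformly. Its sum satisfies \eqref{E-Psi}, as one sees by adding the equations in integrated form. Shifting the index of summation, we also get
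\begin{equation}
\varphi(\sigma b)-\varphi(b)=\Psi(\sigma b),
\qquad
\varphi(\sigma^{-j}b)=\frac{\gamma\zeta}{\zeta-1}\,\zeta^{-j}r(b)+O(R^{-j}).
\label{E-phi}
\end{equation}

Now let $\Phi(d)=\varphi(\sigma^{-N}d-\theta)$. In every state of the system we have $D_{-N}\leq\theta$, and therefore
\begin{equation}
\partial\Phi(D)=\Phi(\sigma D)-\Phi(D).
\label{E-Phi}
\end{equation}
By \eqref{E-phi}, both sides equal one when $D_{1-N}>\theta$, that is, in the states where arrivals are lost.

\subsubsection{Evaluation of the Constant}

Put $U(d)=(d_{1}+\cdots+d_{m})/\rho$, so that $U(\sigma d)=U(d)+1$ and $\partial U=m/\rho$. Take a smooth function $\chi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. The process $\Phi(D)\chi(u)$, where $u=U(D)-n$, is bounded and stationary, so its mean rate of change is zero.

For large $N$, we compute this rate in three kinds of states. If a server is idle, then $U(D)\leq m$, and the process is zero both before and after an arrival. If arrivals are lost, then $U(D)>N$, so $\chi(u)=1$ and the rate is $-\partial\Phi(D)=-1$. In all other states, \eqref{E-Phi} shows that the drift and the jumps together have rate
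$$
\Phi(\sigma D)\bigl(\chi(u+1)-\chi(u)\bigr)-\frac{m}{\rho}\,\Phi(D)\chi'(u).
$$
This expression vanishes unless $|u|\leq1$, and in particular in the states of the first two kinds. Its expectation therefore equals $q$.

Write $D=\sigma^{n}x$, so that $u=U(x)$. The set $\{x\in\mathcal{S}:|U(x)|\leq2\}$ is compact. On this set, \eqref{E-r}, \eqref{E-phi} and the identity $e^{\zeta-1}=\zeta^{m/\rho}$ give
$$
\Phi(\sigma^{n}x)=\frac{\gamma\zeta}{\zeta-1}\,\zeta^{n-L}\bigl(r(x)+o(1)\bigr).
$$
By Lemma~\ref{L-nu}, we conclude that
$$
\frac{q\zeta^{L}}{I}\to\frac{\gamma\zeta}{\zeta-1}\int V(U(x))\,r(x)\,\nu(\mathrm{d}x),
\qquad
V(u)=\zeta\bigl(\chi(u+1)-\chi(u)\bigr)-\frac{m}{\rho}\chi'(u).
$$

By \eqref{E-r} and \eqref{E-H}, the measure $r\nu$ is invariant under $\sigma$ and under translations along lines. Its image under $U$ is therefore $\Lambda$ times Lebesgue measure, where $\Lambda$ is its mass on $\{0\leq U<1\}$. We have $0<\Lambda<\infty$, since $r>0$ and $\nu$ is nonzero and locally finite. The set $\{0\leq U<1\}$ is a fundamental domain for $\sigma$, and so is $\{x_{0}\leq0<x_{1}\}$. Hence
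$$
\Lambda=\frac{1}{m-\rho\zeta}\int_{0<x_{1}<\cdots<x_{m}<\rho}
r(x)\,\frac{\partial^{m}\,[r(x^{*})]}{\partial x_{1}\cdots\partial x_{m}}\dd x.
$$
Finally, $\int V(u)\dd u=\zeta-m/\rho$, and so
$$
\zeta^{L}\,\frac{\lambda-1/\mu}{\lambda-c/m}
=\frac{mq\zeta^{L}}{I}
\to\frac{m\zeta(m-\rho)}{\rho(\zeta-1)}\,\Lambda=C.
$$
The limit is positive because $m-\rho$ and $\zeta-1$ have the same sign.

If $\rho<m$, it follows that $q\to0$ and $I\to m-\rho$. If $\rho>m$, it follows that $I\to0$ and $\lambda\to c/m$. These limits give the two particular forms in Theorem~\ref{T-many}. \qed

\end{document}
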